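# Opacity Enforcing Supervisory Control against Intruders That Learn the Supervisor from Repeated Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Ma, Giua and Yin recently studied opacity against an intruder that does not know the supervisor but eavesdrops on its control decisions. Their guarantee covers one run of the system. We ask what can be guaranteed when the same deterministic supervisor is restarted and the intruder compares several runs. Our main result concerns opacity against any number of runs when the observable event sets of the supervisor and the intruder are nested. We prove that verification and synthesis are then decidable, with no assumption on the controllable events, and that finite-state supervisors suffice. Both problems are complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, even when the supervisor observes every event. When the two sets may be incomparable, synthesis is undecidable already for two runs. These results hold for observation-triggered and for decision-triggered issuance of decisions. Under observation-triggered issuance and incomparable observations, it is even undecidable whether a fixed two-state supervisor keeps a given finite plant opaque for any number of runs.

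## I. Introduction

### A. Motivations

A discrete-event system is *opaque* if an outside observer can never be certain that it is in a secret state. When opacity is enforced by a supervisor, the guarantee depends on what the observer knows about that supervisor.

Cui, Ma, Giua and Yin [1] proposed the *a priori unknown* setting. The control policy is not published, but the intruder sees the decisions as they are issued and so learns about the policy during execution. In their formulation, this learning is confined to one run.

A deployed supervisor usually serves many runs, such as production batches, missions or sessions. An intruder that keeps its records knows that one policy produced all of them. It can therefore reject an innocent explanation of today's run because that explanation conflicts with earlier runs. The designer needs to know whether an unpublished supervisor can be reused safely, and whether a reusable one can be synthesized.

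### B. Status and Challenges

Earlier work can be grouped by the intruder's knowledge of the supervisor.

**Fully Unknown Supervisors.** The intruder reasons with the open-loop plant. Tong et al. [3] solve the synthesis problem for arbitrary event sets.

**Known Supervisors.** The intruder reasons with the closed-loop language. Synthesis algorithms exist under inclusion assumptions on the event sets [4], [5]. Verifying a finite-state supervisor requires only an observer construction.

**A Priori Unknown Supervisors.** The intruder reasons with every supervisor that could have produced the current run. Synthesis is treated in [1] for arbitrary event sets by a finite safety game.

Repeated observation appears in neighboring problems. Birgisson and Sabelfeld [6] track an attacker's knowledge over several runs of a known program. Tai et al. [7] design covert attacks against all supervisors consistent with a finite set of observations. Yin [2] lists intruders that combine offline data with online observations among the open challenges for opacity. To our knowledge, the decision problems below have not been studied.

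The new difficulty is that a deterministic supervisor gives one decision per observation. Two runs with different decisions must be explained by different observations. The intruder can thus reason by counting, and sets of state estimates no longer describe what it knows.

### C. Our Results and Contributions

We define $k$-run opacity for $1\le k\le\infty$. The case $k=1$ is the notion of [1], and $k=\infty$ means opacity for every finite $k$. For observation-triggered decisions we obtain the following classification. It holds whether or not the intruder knows the supervisor's observable set $\Sigma_o$. The intruder's observable set is $\Sigma_a$.

| | $k=1$ | $2\le k<\infty$ | $k=\infty$ |
|---|---|---|---|
| $\Sigma_o\subseteq\Sigma_a$ | decidable | same as $k=1$ | same as $k=1$ |
| $\Sigma_a\subseteq\Sigma_o$ | decidable | decidable | $\mathbf F_{\omega^\omega}$-complete |
| unrestricted | decidable | verification decidable, synthesis undecidable | undecidable |

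Unqualified entries apply to both verification and synthesis.

- For $\Sigma_a\subseteq\Sigma_o$, we give a sound and complete synthesis algorithm for $k=\infty$. It returns a finite-state supervisor whenever any solution exists (Theorem 1).
- We prove a matching lower bound with full observation and one controllable event. In particular, no primitive recursive algorithm can verify even a two-state supervisor (Theorem 2).
- We show that solvability for arbitrary event sets, the main attraction of the a priori unknown setting, is lost at the second run (Theorem 3). With unboundedly many runs, verification is lost as well (Theorem 4).
- We extend Theorems 1–3 to decision-triggered issuance (Theorem 5).

### D. Organization

Sections II and III give the model and the problems. Section IV develops the information structure, and Section V gives the algorithm. Sections VI and VII prove the lower bound and the undecidability results. Section VIII treats decision-triggered issuance, and Section IX concludes. Three supporting proofs are in the Appendix.

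## II. Preliminaries

### A. Plants and Supervisors

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with partial transition function, language $\mathcal L(G)$ and secret states $X_S$. We write $\delta(s)$ for $\delta(x_0,s)$ and call $s$ *secret* if $\delta(s)\in X_S$. For $\Theta\subseteq\Sigma$, let $P_\Theta$ be the natural projection onto $\Theta^*$. We abbreviate $P_{\Sigma_o}$ and $P_{\Sigma_a}$ to $P_o$ and $P_a$. Events in $\Sigma_a$ are *public*, and the others are *hidden*.

Given the controllable set $\Sigma_c$, the set of decisions is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\}$. A *$\Theta$-supervisor* is a map $T:\Theta^*\to\Gamma$. The decision *in force* after $s$ is $T(P_\Theta(s))$. The language $\mathcal L(T/G)$ consists of the strings of $\mathcal L(G)$ in which each event belongs to the decision in force before it. A supervisor is *finite-state* if a Moore machine computes it. The actual supervisor, denoted $S$, is always a $\Sigma_o$-supervisor.

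### B. Information-Flows

Until Section VIII, decisions are *observation-triggered*: one is issued after each event that the supervisor observes. Following [1], the *flow* of a string in $\mathcal L(T/G)$ is defined by $\mathbb P_T(\epsilon)=(\epsilon,T(\epsilon))$ and

$$
\mathbb P_T(s\sigma)=
\begin{cases}
\mathbb P_T(s)\,(P_a(\sigma),T(P_\Theta(s\sigma))) & \sigma\in\Theta,\\
\mathbb P_T(s)\,(\sigma,\epsilon) & \sigma\in\Sigma_a\setminus\Theta,\\
\mathbb P_T(s) & \text{otherwise.}
\end{cases}
$$

Let $\mathrm{Fl}(T)=\mathbb P_T(\mathcal L(T/G))$. The definition gives the following property.

**(F)** Two strings with the same flow, possibly under different supervisors, have the same public projection. They also have the same decisions in force just before and just after each public event.

### C. Fast-Growing Complexity

We use the conventions of [8]. Let $F_0(x)=x+1$, $F_{\xi+1}(x)=F_\xi^{x+1}(x)$, and $F_\lambda(x)=F_{\lambda(x)}(x)$ at limit ordinals, with the standard fundamental sequences. In particular, $F_{\omega^\omega}(x)=F_{\omega^{x+1}}(x)$.

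The class $\mathbf F_{\omega^\omega}$ contains the problems decidable in time $F_{\omega^\omega}(p(n))$ for some multiply recursive $p$. Its complete problems have no multiply recursive algorithm, and hence no primitive recursive one. One complete problem is halting for deterministic Minsky machines $M$ whose counter sum is bounded by $F_{\omega^\omega}(|M|)$ [8, §2.3.2].

## III. Opacity under Repeated Runs

The intruder knows $G$ and the issuance mechanism. It also knows that every run starts at $x_0$ under the same deterministic supervisor, which keeps no memory between runs.

Let $\mathbb S$ be the set of supervisors that the intruder considers possible. For a *sensor-unaware* intruder, as in [1], $\mathbb S$ contains all $\Theta$-supervisors for all $\Theta\subseteq\Sigma$. For a *sensor-aware* intruder, it contains all $\Sigma_o$-supervisors. All results hold for both choices. Allowing other controllable sets would change nothing, because recorded decisions lie in $\Gamma$ and unrecorded ones can be replaced by $\Sigma$.

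**Definition 1 (Estimate from Recorded Runs).** For a current flow $\alpha$ and a finite set $A$ of recorded flows, let

$$
\mathcal E(\alpha\mid A)=\{\delta(s): T\in\mathbb S,\ A\subseteq \mathrm{Fl}(T),\ s\in\mathcal L(T/G),\ \mathbb P_T(s)=\alpha\}.
$$

**Definition 2 ($k$-Run Opacity).** A supervisor $S$ is *$k$-run opaque* if $\mathcal E(\alpha\mid A)\not\subseteq X_S$ for all $\alpha\in\mathrm{Fl}(S)$ and all $A\subseteq\mathrm{Fl}(S)$ with $|A|<k$. For $k=\infty$, the set $A$ ranges over all finite subsets.

For $k=1$ and a sensor-unaware intruder, these are Definitions 2 and 3 of [1]. We work directly from the definitions and do not use the estimator of that paper.

**Problem 1 (Verification).** Given $G$, the event sets, $X_S$ and a finite-state $S$, decide whether $S$ is $k$-run opaque.

**Problem 2 (Synthesis).** Given $G$, the event sets and $X_S$, decide whether a $k$-run opaque supervisor exists.

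**Example 1 (Inference by Elimination).** Let $\mathcal L(G)$ be the prefix closure of $\{h_0a,\ h_0b,\ h_1a\}$, where only $h_0a$ is secret. Let $\Sigma_o=\Sigma$ and $\Sigma_a=\{a,b\}$. One further event $c$ is controllable, so there are two decisions, $\mathsf{on}$ and $\mathsf{off}$. Suppose $S$ issues $\mathsf{off}$ at the observation $h_0$ and $\mathsf{on}$ elsewhere.

The run $h_0b$ tells the intruder that $T(h_0)=\mathsf{off}$. The run $h_1a$ then tells it that $T(h_1)=\mathsf{on}$. After these two records, the run $h_0a$ reveals the secret. No single record excludes $T(h_1)=\mathsf{off}$, so $S$ is 2-run opaque but not 3-run opaque.

If $b$ is removed, exchanging the decisions at $h_0$ and $h_1$ preserves the set of flows. Then $S$ is $\infty$-run opaque, although an intruder that knew $S$ would learn the secret. Thus keeping the policy unpublished can give lasting protection.

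Records do not help when the intruder sees everything the supervisor sees. The case $A=\emptyset$ of the next statement is observed in [1, Remark 1].

**Proposition 1.** Let $\Sigma_o\subseteq\Sigma_a$, $s_0\in\mathcal L(S/G)$ and $A\subseteq\mathrm{Fl}(S)$. Then

$$\mathcal E(\mathbb P_S(s_0)\mid A)=\{\delta(s):s\in\mathcal L(S/G),\ P_a(s)=P_a(s_0)\}.$$

*Proof.* Taking $T=S$ gives $\supseteq$. Conversely, let $\mathbb P_T(s)=\mathbb P_S(s_0)$. Every decision of this flow after the first accompanies a public event. Hence the decision of $T$ in force after a prefix $s'$ of $s$ is $S(P_o(P_a(s')))=S(P_o(s'))$. So $s\in\mathcal L(S/G)$. ∎

## IV. Information Structures for Repeated Runs

Throughout this section, $\Sigma_a\subseteq\Sigma_o$.

Every public event in a flow of $S$ then carries a decision. If a $\Theta$-supervisor $T$ produces some of these flows, the $(\Theta\cup\Sigma_a)$-supervisor $T\circ P_\Theta$ produces them through the same strings. We may therefore restrict $\mathbb S$ to sets $\Theta\supseteq\Sigma_a$. Flows are then words over $O=(\Sigma_a\cup\{\epsilon\})\times\Gamma$.

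### A. The Intruder's Perspective

A *type* is a triple $(\Theta,q,\gamma)$, where $\Theta$ is a remaining candidate set, $\emptyset\ne q\subseteq X$ and $\gamma\in\Gamma$. It is *innocent* if $q\not\subseteq X_S$. An event $\sigma\in\Theta\cap\gamma$ is *active* at this type if it is defined at some state of $q$. In that case, put

$$
(\Theta,q,\gamma)\cdot(\sigma,\gamma')=\big(\Theta,\ \{\delta(x,\sigma t):x\in q,\ t\in(\gamma'\setminus\Theta)^*\},\ \gamma'\big).
$$

For each $\Theta$ we add an *initial type* $y_\Theta$, declared innocent. Only $\epsilon$ is active at $y_\Theta$, and its successors are given by the same formula with $q=\{x_0\}$. Let $Y$ be the finite set of all types.

**Definition 3 (Populations and Evolutions).** A *population* is a vector $v\in\mathbb N^Y$, viewed as a multiset of *tokens*. It is *innocent* if it contains a token of innocent type.

A *distribution* of $v$ is a family $d=(d_o)_{o\in O}$ of populations obtained as follows. For each token of $v$, of type $y$, and each $\sigma$ active at $y$, choose a decision $\gamma$ and place one token of type $y\cdot(\sigma,\gamma)$ in $d_{(P_a(\sigma),\gamma)}$.

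An *evolution* is a family $(v_\alpha)_{\alpha\in O^*}$ in which $v_\epsilon$ is a single token of an initial type and $(v_{\alpha o})_{o\in O}$ is a distribution of $v_\alpha$ for every $\alpha$.

A population has a finite, nonempty, computable set of distributions. With populations ordered componentwise, we also have monotonicity.

**(M)** If $v\le v'$, every distribution of $v$ lies below a distribution of $v'$.

**Proposition 2.** $S$ is $\infty$-run opaque if and only if, for each $\alpha\in\mathrm{Fl}(S)$, some evolution is nonzero on all of $\mathrm{Fl}(S)$ and innocent at $\alpha$.

*Proof.* Let $T$ be a $\Theta$-supervisor. Regard each observation $w\in P_\Theta(\mathcal L(T/G))$ as a token. Its type consists of $\Theta$, the state estimate of $T$ after $w$, and $T(w)$. Since $\Sigma_a\subseteq\Theta$, all strings with observation $w$ have the same flow.

Let $v_\alpha$ count the tokens with flow $\alpha$, and let $v_\epsilon$ be one token of type $y_\Theta$. This is an evolution. Conversely, every evolution arises in this way: define $T$ by induction on length, using the fact that its values at distinct observations can be chosen independently.

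A flow $\beta$ belongs to $\mathrm{Fl}(T)$ exactly when $v_\beta\neq0$. It is the flow of a non-secret string exactly when $v_\beta$ is innocent. So $S$ is $\infty$-run opaque exactly when, for each $\alpha\in\mathrm{Fl}(S)$ and each $n$, some evolution is innocent at $\alpha$ and nonzero on the flows of $S$ of length at most $n$. Evolutions have finitely many restrictions to each depth, so König's lemma gives one evolution that works for all $n$. ∎

### B. The Supervisor's Perspective

A hypothetical supervisor may need to treat equal tokens differently in order to account for all recorded flows. The actual supervisor does not, because it only benefits from having fewer flows.

A *rule* $\lambda$ assigns a decision $\lambda(y,\sigma)$ to each type $y$ and each $\sigma$ active at $y$. For $R\subseteq Y$ and $o=(e,\gamma)$, let

$$
R^\lambda_o=\{y\cdot(\sigma,\gamma): y\in R,\ \sigma\text{ active at }y,\ P_a(\sigma)=e,\ \lambda(y,\sigma)=\gamma\}.
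$$

A family of rules $(\lambda_\alpha)_{\alpha\in O^*}$ defines a supervisor that tracks its own flow $\alpha$ and type $y$, and answers $\sigma$ with $\lambda_\alpha(y,\sigma)$. Its flows are the nonempty words $\alpha$ with $R_\alpha\ne\emptyset$, where

$$R_\epsilon=\{y_{\Sigma_o}\},\qquad R_{\alpha o}=(R_\alpha)^{\lambda_\alpha}_o.$$

**Lemma 1.** For every $S$, some family of rules defines a supervisor $S'$ with $\mathrm{Fl}(S')\subseteq\mathrm{Fl}(S)$. If $S$ is $k$-run opaque, so is $S'$.

*Proof.* We maintain that every $y\in R_\alpha$ is the type of a token of $S$ with flow $\alpha$. Choose one such token for each $y$, and let $\lambda_\alpha(y,\cdot)$ copy the next decisions of $S$ at that token. The invariant then holds at each $\alpha o$. Finally, Definition 2 depends on $S$ only through $\mathrm{Fl}(S)$ and is preserved when this set shrinks. ∎

**Definition 4 (Information States).** An *information state* is a pair $(R,V)$, where $R$ is a nonempty set of types and $V$ is a finite nonempty set of populations.

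- It is *initial* if $R=\{y_{\Sigma_o}\}$ and each member of $V$ is a single token of an initial type.
- It is *safe* if $0\notin V$ and some member of $V$ is innocent.
- A *move* is a pair $(\lambda,D)$. Here $\lambda$ is a rule, and $D$ is a set of distributions of members of $V$ that contains at least one for each member.
- For each $o$ with $R^\lambda_o\neq\emptyset$, the move has the *$o$-successor* $(R^\lambda_o,\{d_o:d\in D\})$.

Write $(R,V)\preceq(R',V')$ if $R=R'$, every member of $V$ lies below a member of $V'$, and every member of $V'$ lies above a member of $V$. On the second component, this is the Egli–Milner order.

**Definition 5 (Control Structures).** A *control structure* is a finite rooted graph in which each node carries a safe information state and a move from it. The root's state is initial. For each $o$-successor $\imath$ of a node's move, the node has one $o$-edge, which leads to a node whose state is $\preceq\imath$.

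Following $\alpha$ from the root selects a rule $\lambda_\alpha$. These rules define the *decoded supervisor*. It is finite-state, since it stores only a node and a type.

## V. Synthesis of Reusable Supervisors

### A. Synthesis Algorithm

Let $\Sigma_a\subseteq\Sigma_o$. The algorithm uses the finite-tree method for well-structured systems [10].

**Step 1: Expansion.** From each initial information state, unfold the tree of all moves and all their successors. Stop at an unsafe node and mark it *losing*. Stop at a safe node whose state is $\succeq$ that of a proper ancestor, and mark it *winning*.

**Step 2: Evaluation.** Working upward, mark an inner node winning if it has a move whose successors are all winning. If no root is winning, report that there is no solution.

**Step 3: Extraction.** Starting from a winning root, keep one such move at each inner node reached. Redirect each edge into a stopped node to the ancestor that stopped it. Return the resulting control structure.

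**Proposition 3.** The trees of Step 1 are finite. The algorithm runs within the time bound defining $\mathbf F_{\omega^\omega}$.

*Proof.* See the Appendix. ∎

### B. Correctness of the Algorithm

**Lemma 2 (Soundness).** The supervisor $S$ decoded from a control structure is $\infty$-run opaque.

*Proof.* The words that label paths from the root are $\epsilon$ and the flows of $S$. For such a word $\beta$, let $V_\beta$ and $D_\beta$ belong to the node reached. Let ${\uparrow}V_\beta$ be the set of populations lying above a member of $V_\beta$.

Call a distribution $d$ *admissible at $\beta$* if $d_o\in{\uparrow}V_{\beta o}$ whenever $\beta o\in\mathrm{Fl}(S)$. By the definition of $\preceq$, every member of $D_\beta$ is admissible, and so is every distribution above one. We have two facts.

1. Every $v\in{\uparrow}V_\beta$ has an admissible distribution. This follows from (M).
2. For every $v'\in V_{\beta o}$, some $v\in V_\beta$ has a distribution $d\in D_\beta$ with $d_o\ge v'$. This is the other half of $\preceq$.

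Fix $\alpha=o_1\cdots o_n\in\mathrm{Fl}(S)$ and choose an innocent $v_n\in V_\alpha$. Apply fact 2 backward to obtain populations $v_i\in V_{o_1\cdots o_i}$ and distributions $d^i\in D_{o_1\cdots o_i}$ of $v_i$ with $d^i_{o_{i+1}}\ge v_{i+1}$.

Now build an evolution from $v_0$. At the $i$th proper prefix of $\alpha$, the population is at least $v_i$, so by (M) we can use a distribution above $d^i$. At the other flows of $S$, use fact 1. Elsewhere, choose arbitrarily.

At each $\beta\in\mathrm{Fl}(S)$ the population lies in ${\uparrow}V_\beta$, so it is nonzero. At $\alpha$ it is at least $v_n$, so it is innocent. Proposition 2 applies. ∎

**Lemma 3 (Completeness).** If an $\infty$-run opaque supervisor $S$ exists, finite-state or not, then some root is winning.

*Proof.* Take the rules $\lambda_\alpha$ and sets $R_\alpha$ of Lemma 1. Let $\mathcal V$ be the set of evolutions that are nonzero on $\mathrm{Fl}(S)$. It contains the evolution of $S$. Define the finite sets

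$$V_\alpha=\{v_\alpha:v\in\mathcal V\},\qquad D_\alpha=\{(v_{\alpha o})_{o\in O}:v\in\mathcal V\}.$$

The state $(R_\epsilon,V_\epsilon)$ is initial and safe. If $\alpha\neq\epsilon$ and $R_\alpha\neq\emptyset$, then $\alpha\in\mathrm{Fl}(S)$, so $(R_\alpha,V_\alpha)$ is safe by Proposition 2. Moreover, $(\lambda_\alpha,D_\alpha)$ is a move whose $o$-successor is $(R_{\alpha o},V_{\alpha o})$. Following these moves in the finite tree never reaches an unsafe node, so the root is winning. ∎

**Theorem 1.** Suppose $\Sigma_a\subseteq\Sigma_o$ or $\Sigma_o\subseteq\Sigma_a$, and let $\Sigma_c$ be arbitrary. Verification and synthesis for $\infty$-run opacity are decidable and belong to $\mathbf F_{\omega^\omega}$. If a solution exists, a finite-state one can be computed.

*Proof.* Let $\Sigma_a\subseteq\Sigma_o$. Synthesis follows from Proposition 3 and Lemmas 2 and 3. For verification, let $R$ consist of pairs of a type and a state of the given supervisor, and allow only the rule that this supervisor prescribes. The same proofs apply, and the decoded supervisor has the same flows as the given one.

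If $\Sigma_o\subseteq\Sigma_a$, Proposition 1 reduces both problems to $k=1$, which is covered by Proposition 4 below. ∎

**Proposition 4 (Finitely Many Runs).** Let $k$ be finite.

1. For arbitrary event sets, verification takes time elementary in $k$ and the input size.
2. For arbitrary event sets and $k=1$, synthesis takes elementary time.
3. For $\Sigma_a\subseteq\Sigma_o$, synthesis is decidable.

In parts 2 and 3, a finite-state solution can be computed whenever a solution exists.

*Proof.* See the Appendix. Part 2 is the problem treated in [1]. ∎

## VI. A Matching Lower Bound

### A. Counter Nets

A *net* $\mathcal N$ has a finite state set $Q$ with initial state $q_0$, an alphabet $B$, counters $C$, a reset set $\rho(a)\subseteq C$ for each letter $a$, and transitions

$$\Delta\subseteq Q\times B\times\{-1,0,1\}^C\times Q.$$

Counters start at zero. A transition $(q,a,e,q')$ first resets the counters in $\rho(a)$ and then adds $e$. It is allowed only if the result is nonnegative. The net is *universal* if every word has a run.

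**Proposition 5.** Universality of nets is $\mathbf F_{\omega^\omega}$-hard.

This statement serves only as a tool. The Appendix gives a full proof and credits the techniques used.

### B. From Nets to Opacity

In the plant below, the actual supervisor disables an event after certain histories. A hypothetical supervisor may keep one of those histories alive, but must then give up other histories to explain the recorded flows. This exchange simulates a transition of the net.

Add a letter $a_0$ and two *start transitions* labelled $a_0$, each with $\mathrm{pre}=\emptyset$ and $\mathrm{post}=\{q_0\}$. For an original transition $t=(q,a,e,q')$, put

$$\mathrm{pre}(t)=\{q\}\cup\{p:e_p=-1\},\qquad \mathrm{post}(t)=\{q'\}\cup\{p:e_p=1\}.$$

Let $r$ be a new symbol, and put $\mathrm{post}(y)=\{y\}$ for $y\in\{r\}\cup C$. A *clause* is either a pair $\{t,t'\}$ of distinct transitions with the same label or a pair $\{t,p\}$ with $p\in\mathrm{pre}(t)$.

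Below, $y$ ranges over $\{r\}\cup Q\cup C$, $t$ over transitions, and $z$ over both sets. The hidden events are $c$, $u$ and the events $h_z$. The public events are the letters, the clauses, $\#$, $b$, $\mathsf{err}$ and $\mathsf{end}$. Let $\Sigma_o=\Sigma$, $\Sigma_c=\{c\}$ and $X_S=\{\mathsf{bad}\}$.

The plant $G_{\mathcal N}$ has the following transitions. An arrow with two events passes through a fresh state.

| Transition | Condition |
|---|---|
| $x_0\xrightarrow{a_0}(r,a_0)$ | |
| $y\xrightarrow{a}(y,a)$ | $a\in B,\ y\notin\rho(a)$ |
| $(y,a)\xrightarrow{h_y\#}[y]$ | |
| $(r,a)\xrightarrow{h_t\#}[t]$ | $t$ has label $a$ |
| $[z]\xrightarrow{\kappa}\mathsf{ok}$ | $\kappa$ is a clause containing $z$ |
| $[z]\xrightarrow{c}z^+\xrightarrow{h_y}y$ | $z\notin Q,\ y\in\mathrm{post}(z)$ |
| $r\xrightarrow{\mathsf{end}}\mathsf{bad}$, $\ q\xrightarrow{\mathsf{end}}\mathsf{ok}$ | $q\in Q$ |
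| $[r]\xrightarrow{ub}\mathsf{bad}$, $\ r^+\xrightarrow{b}\mathsf{ok}$, $\ t^+\xrightarrow{\mathsf{err}}\mathsf{bad}$ | |

Let $S^*$ disable $c$ exactly when the last hidden event is $h_t$ for a transition $t$. It has two states.

For a word $w=a_1\cdots a_n$, define the *main strings* by $m_{-1}=\epsilon$ and $m_i=m_{i-1}\,a_i\,h_r\,\#\,c\,h_r$. Only main strings reach the state $r$. The *side strings* of $w$ are the strings $m_{i-1}\,a_i\,h_t\,\#\,\kappa$, where $0\le i\le n$, the transition $t$ has label $a_i$, and $t\in\kappa$.

**Lemma 4.** If $\mathcal N$ is universal, then $S^*$ is $\infty$-run opaque.

*Proof.* A secret string of $\mathcal L(S^*/G_{\mathcal N})$ ends in $ub$ or has the form $m_n\mathsf{end}$. In the first case, replacing $ub$ by $cb$ gives a non-secret string with the same flow, so $T=S^*$ suffices.

In the second case, take a run $t_0t_1\cdots t_n$ on $a_0w$, where $t_0$ is a start transition. Call a string a *candidate* if it ends with a letter followed by some $h_z$. A supervisor *spends* a candidate by disabling $c$ after it and after all its extensions. On its closed-loop language, $S^*$ spends exactly the candidates ending in some $h_t$.

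Define a $\Sigma$-supervisor $T$ that enables $c$ except for the following spending.

- Among candidates with letter sequence $a_0\cdots a_i$, where $i\le n$, it spends those ending in $h_t$ with $t\neq t_i$. It also spends one candidate of $\mathcal L(T/G_{\mathcal N})$ ending in $h_p$ for each $p\in\mathrm{pre}(t_i)$.
- For all other letter sequences, it spends the same candidates as $S^*$.

By induction on $i$, the strings that complete round $i$ along $w$ are as follows: one reaches $r$, one reaches the target of $t_i$, and the number reaching a counter $p$ is its value in the run. In particular, the candidates required in the next round exist. All these strings have the flow of $m_i$. Hence $T$ produces the flow of $m_n\mathsf{end}$ through a string ending in $\mathsf{ok}$.

It remains to check that $\mathrm{Fl}(S^*)\subseteq\mathrm{Fl}(T)$. The supervisor $T$ never spends a candidate ending in $h_r$. It therefore reproduces the flows of all main strings and of their continuations to $\mathsf{end}$ or $b$. It also reproduces every side string, except those through $h_{t_i}$ in round $i$ along $w$. For these, the other member of the clause is spent and gives the same flow. ∎

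**Lemma 5.** If some supervisor $S$ for $G_{\mathcal N}$ is $\infty$-run opaque, then $\mathcal N$ is universal.

*Proof.* Fix $w=a_1\cdots a_n$. Inductively, $S$ enables $c$ after $m_{i-1}a_ih_r\#$. Otherwise, by (F), the continuation $ub$ would have no non-secret explanation. Also, $S$ disables $c$ after $m_{i-1}a_ih_t\#$, since $\mathsf{err}$ always reveals the secret.

Let $A$ consist of the flows of the side strings of $w$. By opacity, some $T\in\mathbb S$ produces all of $A$ and produces the flow of $m_n\mathsf{end}$ through a non-secret string.

Let $W_i$ be the set of strings in $\mathcal L(T/G_{\mathcal N})$ with public projection $a_0\#\cdots a_i\#$. Call a string of $W_i$ that reaches some $[z]$ *spent* if $T$ disables $c$ after it.

At most one string of $W_i$ reaches each $[t]$, and only if $t$ has label $a_i$. By (F) and $A\subseteq\mathrm{Fl}(T)$, every clause containing such a transition has a member $z$ for which a spent string of $W_i$ reaches $[z]$. Consequently:

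- at most one transition has an unspent string in $W_i$, and we call it $t_i$ if it exists;
- if $t_i$ exists, a spent string of $W_i$ reaches $[p]$ for each $p\in\mathrm{pre}(t_i)$.

Let $N_i(p)$ count the strings of $W_i$ that reach $p\in Q\cup C$. For $q\in Q$, we have $N_i(q)>0$ only if $t_i$ exists and has target $q$. The non-secret explanation gives $N_n(q)>0$ for some $q$, so $t_n$ exists. If $t_i$ exists and $i\geq1$, its source $q'$ satisfies $N_{i-1}(q')>0$. Thus all of $t_0,\dots,t_n$ exist and form a path.

For a counter $p$, we have $N_0(p)=0$. If $e_i$ is the update of $t_i$, then

$$0\le N_i(p)\le \mathbf 1[p\notin\rho(a_i)]\,N_{i-1}(p)+e_i(p).$$

The counter values along the path therefore dominate the numbers $N_i(p)$ and are nonnegative. So the path is a run on $w$. ∎

**Theorem 2.** Under nested observations, verification and synthesis for $\infty$-run opacity are $\mathbf F_{\omega^\omega}$-complete. Hardness holds with $\Sigma_o=\Sigma$ and $|\Sigma_c|=1$, and for verification with a two-state supervisor.

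*Proof.* By Lemmas 4 and 5, universality of $\mathcal N$, opacity of $S^*$ and existence of an opaque supervisor are equivalent. Apply Proposition 5 and Theorem 1. ∎

## VII. Incomparable Observations

### A. Encoding Computations

Let $M$ be a deterministic Turing machine started on a blank one-sided tape. We use the history-tape device of [14]. A configuration is a word over a two-track alphabet $K$. One track holds the tape, head and state. The other lists the instructions executed so far, followed by blanks.

Write $w\to w'$ if $|w|=|w'|$ and $w'$ follows from $w$ in one step. A finite automaton reading the two words in parallel recognizes this relation. Let $I$ and $H$ be the regular sets of initial and accepting configurations of all lengths. Let $Z$ be the set of configurations reachable from $I$. Then:

- **(Z1)** If $w\to w'$, then $w\neq w'$, and $w\in Z$ if and only if $w'\in Z$.
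- **(Z2)** $M$ accepts if and only if $Z\cap H\neq\emptyset$.
- **(Z3)** If $M$ halts, then $Z$ is regular.

For (Z1), the last recorded instruction determines the predecessor, and initial configurations have none. For (Z3), $Z$ consists of finitely many configurations with arbitrary blank padding.

We use the disjoint event sets

$$\Sigma_o=K\cup\{0,1,c,u\},\qquad \Sigma_a=\{\bar x:x\in K\}\cup\{\#,\mathsf{init},\mathsf{id},\mathsf{step},\mathsf{acc}\},$$

and put $\Sigma_c=\{c\}$. For words of equal length $n$, let

$$\langle w,w'\rangle=\bar w_1w'_1\cdots\bar w_nw'_n\#.$$

Along this string, the intruder sees $w$ and the supervisor sees $w'$.

Each plant below generates the prefix closure of the strings in a table. These sets are regular, so the plant and its secret states can be computed from $M$. Only strings in the column marked secret are secret.

### B. Synthesis for Two Runs

**Theorem 3.** For every $k$ with $2\le k\le\infty$, synthesis for $k$-run opacity is undecidable when $\Sigma_o$ and $\Sigma_a$ may be incomparable. This holds with one controllable event, observed by the supervisor. Existence of a finite-state solution is also undecidable.

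*Proof.* Use the following plant.

| Condition | Non-secret | Secret |
|---|---|---|
| $w\in K^+$ | $\langle w,w\rangle\,0\,\mathsf{id}$ | |
| $w\to w'$ | $\langle w,w\rangle\,0\,\mathsf{step}$ | $\langle w,w'\rangle\,0\,\mathsf{step}$ |
| $w\in I$ | | $\langle w,w\rangle\,0\,\mathsf{init}\,c\,\#$ |
| $w\in H$ | $\langle w,w\rangle\,0\,\mathsf{acc}\,c\,\#$ | $\langle w,w\rangle\,0\,\mathsf{acc}\,u\,\#$ |

Suppose $S$ is 2-run opaque. By (F), the third row forces $c\notin S(w0)$ for $w\in I$, and the fourth forces $c\in S(w0)$ for $w\in H$.

Let $w\to w'$. Record the flow of $\langle w,w\rangle0\,\mathsf{id}$, which no other string can produce. Then run $\langle w,w'\rangle0\,\mathsf{step}$. Its only possible non-secret explanation is $\langle w,w\rangle0\,\mathsf{step}$. The two explanations share the prefix $\langle w,w\rangle0$. By (F), the decision in force after that prefix equals both $S(w0)$ and $S(w'0)$.

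Hence $c\notin S(w0)$ for all $w\in Z$, and $Z\cap H=\emptyset$.

Conversely, suppose $Z\cap H=\emptyset$. Let $S$ disable $c$ exactly at the observations $w0$ with $w\in Z$. This prevents the secret strings of the third row. By (Z1) and $Z\cap H=\emptyset$, each remaining secret string has the same flow as the non-secret string in its row. Taking $T=S$ shows that $S$ is $\infty$-run opaque.

By (Z2), a solution exists exactly when $M$ does not accept. By (Z3), a finite-state solution exists if $M$ halts and rejects. Accepting and rejecting machines are recursively inseparable, which proves the last claim. ∎

### C. Verification for Unboundedly Many Runs

Let $S^\circ$ be the two-state supervisor that disables $c$ exactly when its last observed event is $0$.

**Theorem 4.** Under observation-triggered issuance and incomparable observations, it is undecidable whether $S^\circ$ is $\infty$-run opaque for a given plant.

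*Proof.* Use the following plant.

| Condition | Non-secret | Secret |
|---|---|---|
| $w\in I$ | $\langle w,w\rangle\,0\,\mathsf{init}$ | |
| $w\in K^+$ | $\langle w,w\rangle\,0\,\mathsf{id}$, $\ \langle w,w\rangle\,1\,\mathsf{id}$ | |
| $w\to w'$ | $\langle w,w\rangle\,1\,\mathsf{step}$, $\ \langle w,w'\rangle\,0\,\mathsf{step}$ | |
| $w\in H$ | $\langle w,w\rangle\,1\,\mathsf{acc}$ | $\langle w,w\rangle\,0\,\mathsf{acc}$ |

Public and hidden events alternate in these strings. Suppose a $\Theta$-supervisor $T$ reproduces the flow of one of them through a string $s$. Then $s$ is in the same row, with the same $w$. The positions of the decisions show that $\Theta$ contains every hidden event of $s$ and no public event of $s$. So the last decision of the flow is $T(P_o(s))$.

Suppose $M$ accepts along $w^0\to\cdots\to w^m$. Record the following runs.

- The run $\langle w^0,w^0\rangle0\,\mathsf{init}$ forces $T(w^00)=\mathsf{off}$.
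- For $j\le m$, the run $\langle w^j,w^j\rangle1\,\mathsf{id}$ forces $T(w^j0)=\mathsf{on}$ or $T(w^j1)=\mathsf{on}$.
- For $j<m$, the run $\langle w^j,w^{j+1}\rangle0\,\mathsf{step}$ forces $T(w^j1)=\mathsf{off}$ or $T(w^{j+1}0)=\mathsf{off}$.

By induction, $T(w^j0)=\mathsf{off}$ and $T(w^j1)=\mathsf{on}$ for all $j$. The last decision of the run $\langle w^m,w^m\rangle0\,\mathsf{acc}$ is $\mathsf{off}$, so this run has no non-secret explanation.

Suppose $M$ does not accept. Obtain $T$ from $S^\circ$ by exchanging the decisions at $w0$ and $w1$ for every $w\in K^+\setminus Z$. The first row is unaffected. In each other row, the flows of the two strings are either unchanged or exchanged; for the third row this uses (Z1). So $\mathrm{Fl}(T)=\mathrm{Fl}(S^\circ)$. Since $H\cap Z=\emptyset$, the supervisor $T$ produces the flow of each secret string through a non-secret one. Hence $S^\circ$ is $\infty$-run opaque. ∎

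**Corollary 1.** Under observation-triggered issuance, consider two-state supervisors that are not $\infty$-run opaque. The least number of runs that reveals a secret has no computable bound in the size of the plant. When $\Sigma_o=\Sigma$, it has no multiply recursive bound.

*Proof.* Together with Proposition 4(1), such bounds would contradict Theorems 4 and 2, respectively. ∎

## VIII. Decision-Triggered Issuance

Under the second mechanism of [1], a decision is sent only when it changes. The new flow is obtained from $\mathbb P_T(s)$ by erasing every decision equal to the preceding one and then deleting the letters $(\epsilon,\epsilon)$. Definitions 1 and 2 are read with these flows.

**Theorem 5.** Theorems 1, 2 and 3 hold under decision-triggered issuance.

*Proof.* Property (F) remains true. It is the only property of flows used in Lemma 5 and in the first half of Theorem 3. Lemma 4 and the second half of Theorem 3 exhibit equal observation-triggered flows, and these stay equal after erasure. This gives the lower bounds. Proposition 1 also keeps its proof, so the case $\Sigma_o\subseteq\Sigma_a$ is unchanged.

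Let $\Sigma_a\subseteq\Sigma_o$. Enlarging $\Theta$ while ignoring the added events now preserves all flows, so we may again assume $\Theta\supseteq\Sigma_a$. Let $O$ also contain the letters $(\sigma,\epsilon)$ with $\sigma\in\Sigma_a$. A step is *silent* if its event is hidden and the decision is unchanged. Tokens are now the empty observation and the observations whose last step is not silent. We make three changes.

*Distributions.* A *fragment* for a type $y$ is a finite tree of silent steps rooted at $y$, together with some non-silent steps leaving its nodes. At each node it uses each active event at most once. Each non-silent step creates a token.

We add a flag to types. A fragment for a flagged type must contain a node with $q\not\subseteq X_S$, and a new token may be flagged only if such a fragment exists. Among non-initial types, exactly the flagged ones now count as innocent.

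Fragments are the derivation trees of a context-free grammar. By Parikh's theorem [17], the vectors in $\mathbb N^{O\times Y}$ that count their new tokens form a finite union of linear sets, computable in elementary time. Replace each linear set by its base vector, with $\omega$ in every coordinate where some period is positive. Call the resulting vectors the *options* of $y$. A finite vector lies below an option exactly when it lies below the vector of a fragment.

Populations now belong to $(\mathbb N\cup\{\omega\})^Y$. A distribution is a sum of one option per token, where $\omega$ tokens of type $y$ contribute $\omega$ times the sum of all options of $y$. Each population has finitely many distributions, and (M) holds.

We check Proposition 2. Let $A$ be a finite prefix-closed set of flows containing $\alpha$. Suppose $T$ produces $A$ and explains $\alpha$ by a non-secret string. Restrict $T$ to the prefixes of the witnessing strings, and flag the last token on the witness for $\alpha$. The resulting fragments lie below options. By (M), some evolution is nonzero on $A$ and innocent at $\alpha$.

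Conversely, take such an evolution $(v_\beta)$. Any finite vector below a distribution of $v_\beta$ is covered by fragments for finitely many tokens of $v_\beta$. Working from the leaves of $A$ to the root, choose finite nonzero populations $v'_\beta\le v_\beta$, with $v'_\alpha$ innocent, and fragments for their tokens that cover all $v'_{\beta o}$ with $\beta o\in A$. Join these fragments from the root and choose the remaining decisions arbitrarily. This gives the required $T$. König's lemma now applies as before.

*Rules.* Let $R^\lambda_o$ consist of the unflagged types reached from $R$ by following $\lambda$ through silent steps and then one step that emits $o$. In Lemma 1, choose a representative for every type of an observation with flow $\alpha$, whether or not that observation is a token. Silent steps of the copied rule stay among these types, so the invariant is preserved. The decoded supervisor remains at its node during silent steps. Lemmas 2 and 3 use only Lemma 1, Proposition 2, (M) and finite branching, so they still hold.

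*Termination.* Finite entries grow by at most a fixed factor per move, elementary in the input. Encode a finite entry $z$ as $(z,0)$ and $\omega$ as $(0,1)$. An inequality between codes implies the corresponding inequality between entries. The proof of Proposition 3 therefore applies to the encoded populations. ∎

## IX. Conclusion

We studied the reuse of an unpublished deterministic supervisor whose decisions are visible. Under nested observations, safe reuse for any number of runs is decidable, finite memory suffices, and the problem is $\mathbf F_{\omega^\omega}$-complete. Under incomparable observations, a second run makes synthesis undecidable.

We have not determined the exact complexity for finite $k$. Theorem 4 and Proposition 4 are proved only for observation-triggered issuance. Supervisors that randomize or keep memory between runs require a different intruder model and are not covered.

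## Appendix

### Proof of Proposition 3

For finite $U,U'\subseteq\mathbb N^d$, write $U\sqsubseteq U'$ if every member of $U$ lies below a member of $U'$. Let $\|U\|$ be the maximum of the cardinality of $U$ and all its coordinates. We use [9, Corollary 4.6] with control function $g(x)=x^2$. It says that a sequence $U_0,U_1,\dots$ with $\|U_t\|\le g^t(n)$, and with no $i<j$ satisfying $U_i\sqsubseteq U_j$, has length at most $h_{\omega^{\omega^{d-1}}}(4dn)$. Here $h(x)=4x^3$, and the subscript refers to the Cichoń hierarchy.

We reduce $\preceq$ to $\sqsubseteq$ by complementation, as is done for the minoring order in [9]. Let $b$ be the largest entry occurring in $V$. For $J\subseteq Y$, put

$$C_J(V)=\{z\in\{0,\dots,b\}^J:\ \text{no } v\in V\text{ has } v|_J\le z\}.$$

Suppose $C_J(V)\sqsubseteq C_J(V')$ for all $J$. We claim that every $v'\in V'$ lies above a member of $V$. If not, take $J=\{y:v'(y)\le b\}$. Then $v'|_J\in C_J(V)$, because $v|_J\le v'|_J$ would imply $v\le v'$. So $v'|_J$ lies below a member of $C_J(V')$, contrary to the definition of that set.

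Encode $(R,V)$ as one finite set containing a marker for $R$, the members of $V$, and the members of each $C_J(V)$. Pad vectors with zeros. Tag the different parts, and the different values of $R$, by distinct unit vectors in extra coordinates. Then $\sqsubseteq$ between codes implies $\preceq$ between information states.

At depth $t$, every population has at most $|\Sigma|^t$ tokens. The code therefore has norm at most

$$(2^{|Y|}+2)(|\Sigma|^t+1)^{|Y|}\le n^{2^t},\qquad n=(2^{|Y|}+2)(|\Sigma|+1)^{|Y|}.$$

Both $n$ and the dimension $d$ are elementary in the input. The cited bound applies to each branch with its last node removed. It is at most $F_{h,\omega^\omega}(4dn)$, where $F_{h,\xi}$ is the fast-growing hierarchy with base function $h$.

The trees can be built and evaluated in time elementary in their depth and the input. The class $\mathbf F_{\omega^\omega}$ is unchanged by a primitive recursive base function and by elementary overhead [8, Corollary 4.3 and Lemma 4.6]. ∎

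### Proof of Proposition 4

*Part 1.* Cut a flow before each letter that carries a decision. A segment consists of a letter $(e,\gamma)$ followed by a word $z$ of public events without decisions. Its *profile* records $\gamma$ and, for each candidate $\Theta$, all triples $(x,\sigma,\delta(x,\sigma t))$ with

$$\sigma\in\Theta\cup\{\epsilon\},\quad P_a(\sigma)=e,\quad t\in(\gamma\setminus\Theta)^*,\quad P_a(t)=z.$$

A subset construction gives a finite automaton that computes the profile of a segment.

A *$\Theta$-explanation* of a flow with decisions $\gamma_0,\dots,\gamma_n$ is a chain of such triples starting at $x_0$, one per segment. Its events must satisfy $\sigma_0=\epsilon$ and $\sigma_i\in\Theta\cap\gamma_{i-1}$ for $i\ge1$. An explanation constrains a supervisor only through the values $T(\sigma_0\cdots\sigma_i)=\gamma_i$. Several explanations therefore come from one $\Theta$-supervisor exactly when the following condition holds.

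**(C)** If two explanations agree on $\sigma_0\cdots\sigma_i$, their flows have the same decision $\gamma_i$.

A finite automaton can read $k$ padded profile sequences in parallel and guess $\Theta$ and the explanations. It checks (C) by remembering which pairs have agreed so far, and it checks that the first explanation ends outside $X_S$. A second automaton checks that all $k$ sequences come from flows of $S$, by guessing $\Sigma_o$-explanations and running $S$ on them. Verification is inclusion of the second language in the first. All constructions are elementary.

*Part 2.* For $k=1$, the same construction shows that the revealing flows form a regular language that does not depend on $S$. Avoiding them is a finite safety game with imperfect information. The subset construction solves this game and yields a finite-state strategy [15].

*Part 3.* By Lemma 1, it suffices to search for a labelling of the tree $O^*$ by rules. The sets $R_\alpha$, and hence the set of flows, are definable from the labelling in monadic second-order logic (MSO).

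Each segment is now one letter, so an explanation is a labelling of a path from the root. Condition (C) is equivalent to the following: if two flows first differ at position $i$, the events of their explanations differ at some position at most $i$. This compares labels only at common nodes and at one pair of siblings. Hence $k$-run opacity is an MSO property of the labelling. By Rabin's theorems [16], satisfiability is decidable, and a satisfiable formula has a computable regular model. A regular labelling defines a finite-state supervisor. ∎

### Proof of Proposition 5

We use the method of computing a large budget, simulating a machine within it, and then undoing the first computation [12], [13]. Runs of the net act as error detectors, as in [11]. The representation of an ordinal by position–vector pairs is that of [9, Lemma 3.1], where the idea is credited to Abriola, Schmitz and Schnoebelen.

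Let $M$ be a Minsky machine with counter sum bounded by $F_{\omega^\omega}(x)$, where $x=|M|$. Put $d=x+2$ and $n_t=2^t(x+2)$. We construct a net that is universal exactly when $M$ does not halt. This suffices because $\mathbf F_{\omega^\omega}$ is closed under complement.

**Tables.** Order $\mathbb N^d$ lexicographically and add a least element $\bot$. A *table* is a nonincreasing map $f:\{1,2,\dots\}\to\mathbb N^d\cup\{\bot\}$ that is eventually $\bot$. Its *height* is the number of entries other than $\bot$. It is *$n$-bounded* if its height and all its coordinates are at most $n$.

Tables are compared at their first differing position. A pointwise inequality implies the same inequality in this order. Reading entries as exponents of a Cantor normal form identifies tables with the ordinals below $\omega^{\omega^d}$.

Let $f_0$ have the single entry $\mathbf e=(1,0,\dots,0)$. While $f_t$ is nonempty, let $f_{t+1}$ be the largest $n_t$-bounded table below $f_t$. Let $L$ be the index at which the table becomes empty.

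A *descent* is a sequence $f_0=g_0>g_1>\dots>g_\ell$ in which each $g_{t+1}$ is $n_t$-bounded. Induction gives $g_t\le f_t$, so every descent has $\ell\le L$.

We claim that $n_L\ge F_{\omega^\omega}(x)$. Consider the Hardy computation

$$(\xi+1,y)\mapsto(\xi,y+1),\qquad(\lambda,y)\mapsto(\lambda(y),y).$$

From $(\omega^{\omega^{x+1}},x)$, whose ordinal is $f_0$, it ends at $(0,F_{\omega^\omega}(x))$, by the standard identity $H^{\omega^\xi}=F_\xi$ [8]. At step $t$ we have $y\le x+t$. That step adds at most $y$ entries and creates no coordinate larger than $y+1$. Its ordinals therefore form a descent. So $L\ge F_{\omega^\omega}(x)-x$, and the claim follows.

**An unreliable program.** Consider nondeterministic programs with natural-number registers, initially zero, and one table, initially empty. Besides assignments and assertions that a register is at most a constant, there are three table instructions.

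- $\mathsf{put}(m,\mathbf u)$ replaces $f(i)$ by $\max(f(i),\mathbf u)$ for all $i\le m$.
- $\mathsf{cut}(m)$ sets $f(i)=\bot$ for all $i>m$.
- $\mathsf{test}(m,\mathbf u)$ asserts that $f(m+1)\le\mathbf u$. Its second argument may be $\bot$.

Between instructions, registers may increase arbitrarily. This also lets the program guess values. Subtraction is truncated at zero. We use the following program, in which `u` is a tuple of $d$ registers.

```
Start: n := n_0; m := 1; u := e; put(m,u)

Down (repeat any number of times):
   m := m-1; u := 0; test(m,u); cut(m)
   either { assert u = 0 }
   or     { choose j; assert u_l = 0 for l > j;
            u_j := u_j-1; u_l := n for l > j;
            put(n,u); m := max(m,n) }
   n := 2n

Middle: assert m = 0; simulate M until it halts;
        empty its counters; assert that they are 0

Up (repeat any number of times):
   n := ceil(n/2); m := 0; u := 0
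   either { test(m,⊥) }
   or     { test(m,u); n := max(n,u_1,...,u_d); test(n,⊥);
            choose j; u_j := u_j+1; u_l := 0 for l > j }
   cut(m); m := m+1; put(m,u)

End: m := 0; u := e; test(m,u);
     assert m = 0 and u_l <= e_l for all l;
     m := 1; test(m,⊥); assert m <= 1 and n <= n_0
```

In Middle, each increment of a counter of $M$ is paired with a decrement of $n$, and each decrement with an increment of $n$. Branches are guessed, and a zero branch asserts that the counter is zero. We show that the program can reach its end exactly when $M$ halts.

**Down leaves $n\ge n_L$.** Between iterations, the height of the table is at most $m$. After $t$ iterations, $n\ge n_t$. We show by induction that, for $t\le L$, the table $f$ then satisfies $f\ge f_t$.

Let $t<L$ and $g=f_{t+1}$, so that $g<f$. Let $m^*,\mathbf u^*$ be the arguments of the next test, and let $f'$ be the table after that iteration. The height of $f$ is at most $m^*+1$, so $f$ and $g$ first differ at a position at most $m^*+1$. Also, $f'(i)\ge f(i)$ for $i\le m^*$. If the first difference is at a position at most $m^*$, then $f'>g$.

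Otherwise $g(m^*+1)<f(m^*+1)\le\mathbf u^*$. In the first branch $\mathbf u^*=0$, so $g(m^*+1)=\bot$. In the second branch $u^*_l=0$ for $l>j$, and the vector put at positions $1,\dots,n_t$ is at least

$$(u^*_1,\dots,u^*_{j-1},\ \max(u^*_j-1,0),\ n_t,\dots,n_t).$$

This is at least every vector below $\mathbf u^*$ whose coordinates are at most $n_t$. In both branches, $f'\ge g$ pointwise.

The assertion $m=0$ requires an empty table. Hence Down performs at least $L$ iterations.

**Up requires $n\le n_L$.** Suppose Up performs $\ell$ iterations and End succeeds. Number the iterations $\ell-1,\dots,0$ in order of execution. Let $h_{t+1}$ and $h_t$ be the tables before and after iteration $t$.

Working back from the final assertion, we have $n\le n_t$ throughout iteration $t$ after the halving. So $n\le n_\ell$ on entry to Up. It remains to construct a descent of length $\ell$. We maintain $h_t\le g_t$ pointwise. End guarantees this for $g_0=f_0$.

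Let $m^*,\mathbf u^*$ be the arguments of the first test in iteration $t$, where $\mathbf u^*$ may be $\bot$. Its coordinates, if any, are at most $n_t$. The vector that is put exceeds $\mathbf u^*$, so

$$g_t(m^*+1)\ge h_t(m^*+1)>\mathbf u^*.$$

Since $g_t$ is $n_t$-bounded, this gives $m^*+1\le n_t$. Let $g_{t+1}$ equal $g_t$ up to position $m^*$, equal $\mathbf u^*$ at positions $m^*+1,\dots,n_t$, and equal $\bot$ afterward. This is an $n_t$-bounded table below $g_t$.

Up to position $m^*$, we have $h_{t+1}\le h_t\le g_t$ pointwise. Beyond it, the tests give $h_{t+1}\le g_{t+1}$ pointwise. This completes the descent, so $\ell\le L$.

**Correctness of the program.** In Middle, the sum of $n$ and the counters of $M$ cannot decrease over a simulated step. It increases if one of these registers gains spontaneously or is decremented at zero. In a successful computation, the sum starts at $n_L$ or more and ends at $n_L$ or less. So the simulation is exact, and $M$ halts.

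Conversely, suppose $M$ halts. In Down, guess the last entry of the table as $\mathbf u$. Take the first branch if it is zero, and otherwise choose its last nonzero coordinate as $j$. Allow no other increases. From $f_t$, this produces an $n_t$-bounded table below $f_t$, which is $f_{t+1}$ by the analysis of Down. The budget $n_L$ suffices to simulate $M$.

Up then reverses these steps. To recover $f_t$, guess $m$ as its height minus one. If $f_{t+1}(m+1)=\bot$, take the first branch. Otherwise guess $\mathbf u=f_{t+1}(m+1)$ and use the same $j$ as in Down. Finally, End succeeds.

**The net.** Encode a computation as a sequence of blocks followed by an end marker. A block names an instruction and lists, in unary, the register values just before its execution. Successive $\mathsf{cut}$ blocks end alternately with two special letters. These reset counters $p_0$ and $p_1$, respectively, and are the only resetting letters.

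The net has a sink state that reads every letter. Its other runs search for a fault, enter the sink on finding one, and otherwise die at the first end marker. There are three kinds of fault.

1. *Wrong format, wrong control flow, or a false register assertion.* A finite automaton detects these, including an end marker before the program's end. Its run survives on every word without an end marker.

2. *A register value smaller than the previous instruction prescribes.* To verify $z<y$, where $y$ is listed earlier, a run loads $y$ into a counter and later subtracts $z+1$. Finite control handles additive constants and halving. For doubling, use the equivalence of $z<2y$ and $\lfloor z/2\rfloor<y$. For a maximum, guess an argument.

3. *A false test.* The instruction $\mathsf{test}(m,\mathbf u)$ is false exactly when some earlier $\mathsf{put}(i,\mathbf u')$ has $\mathbf u'>\mathbf u$, and $i$ and all intervening cut arguments exceed $m$.

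   A run guesses that put. It loads $\mathbf u'$ into $d$ counters and loads $i$ into whichever of $p_0,p_1$ will be reset next. While reading the argument $z$ of a later cut, it moves at most $z$ units to the other counter, and the reset removes the rest. The largest value it can retain is thus the minimum of $i$ and the cut arguments.

   At the guessed test, it subtracts $m+1$ from this value. Unless $\mathbf u=\bot$, it also guesses $j$ and verifies by subtraction that $u'_l\ge u_l$ for $l<j$ and $u'_j\ge u_j+1$. Such a $j$ exists exactly when $\mathbf u'>\mathbf u$.

A word therefore has no run exactly when it contains an end marker and the part before the first marker encodes a successful computation. The net has size polynomial in $|M|$, and it is universal exactly when $M$ does not halt. ∎
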